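\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{result}[theorem]{Result}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}

\title[Reverse circulant matrices under a second moment condition]{Linear eigenvalue statistics of reverse circulant matrices under a second moment condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $RC_n$ be the reverse circulant matrix built from independent standardized variables with uniformly integrable squares, and let $\phi$ be a test function whose total variation grows at most exponentially. We prove that $\frac1{\sqrt n}\Tr\phi(RC_n)$, after an explicit random centring, has a Gaussian limit which does not depend on the law of the entries. For i.i.d.\ entries of finite variance, degenerate cases apart, we deduce a necessary and sufficient tail condition for asymptotic normality with deterministic centring and scaling. The condition depends on $\phi$ only through its Laguerre rank $r$. For regularly varying tails of index strictly between $2$ and $4r/(2r-1)$ we identify the limit, which is not Gaussian.
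\end{abstract}

\maketitle

\section{Introduction and main results}

For a real symmetric matrix $A_n$ with eigenvalues $\lambda_1,\ldots,\lambda_n$ and a test function $\phi:\R\to\R$, the associated linear eigenvalue statistic is
$$\Tr\phi(A_n)=\sum_{k=1}^n\phi(\lambda_k).$$
Two basic questions about a random matrix ensemble are for which test functions, and for which laws of the entries, this sum satisfies a central limit theorem (CLT).

For Wigner and sample covariance matrices with at least four moments, see \cite{BS,LP,Sh}. With fewer moments, Wigner matrices are treated in \cite{BM}, and a sharp condition for sample correlation matrices is given in \cite{LPXZ}.

For reverse circulant matrices, Adhikari and Saha \cite{AS17,AS18} obtained the CLT for even monomials when the entries are Gaussian or smooth functions of Gaussians. Maurya and Saha \cite{MS} proved it for even polynomials and independent entries with uniformly bounded moments of every order and a common fourth moment. The later works \cite{KMS,Ra} cover more general patterns and correlated Gaussian entries, again for polynomial test functions. The squared eigenvalues of a reverse circulant matrix are periodogram ordinates, so results from time series analysis also apply \cite{KM,FS,FMS}. The closest is that of Fa\"y and Soulier \cite{FS}, who proved a CLT for general nonlinear functions of the periodogram of an i.i.d.\ sequence. They need at least four moments and, for non-smooth functions such as indicators, a smoothness assumption on the law of the entries. At the other extreme, for tail index below $2$, the limiting spectral distribution is itself random \cite{BGHS}. This article treats the range in between, where only the variance is assumed to be finite.

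The reverse circulant matrix with input sequence $\{x_j/\sqrt n\}$ is
$$
RC_n=\frac1{\sqrt n}\begin{pmatrix}
x_1&x_2&\cdots&x_{n-1}&x_n\\
x_2&x_3&\cdots&x_n&x_1\\
\vdots&\vdots&&\vdots&\vdots\\
x_n&x_1&\cdots&x_{n-2}&x_{n-1}
\end{pmatrix}.
$$
Throughout, the $x_j$ are independent real random variables with
\begin{equation}\label{cond}
\E x_j=0,\qquad \E x_j^2=1,\qquad \lim_{u\to\infty}\sup_j\E\big[x_j^2\one_{\{|x_j|>u\}}\big]=0.
\end{equation}
For i.i.d.\ variables the last condition follows from the second. We call $\phi$ \emph{admissible} if, for some $A\ge1$ and $C<\infty$,
\begin{equation}\label{adm}
\text{the total variation of $\phi$ on $[-u,u]$ is at most }Ce^{Au}\text{ for all }u\ge0.
\end{equation}
Polynomials, Lipschitz functions and indicators of intervals are admissible. With $\phi$ we associate the radial function $f(z)=\frac12\{\phi(|z|)+\phi(-|z|)\}$ on $\mathbb C$ and the numbers
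$$c_m=\int_0^\infty f(\sqrt u)L_m(u)e^{-u}\,du,\qquad \sigma_\phi^2=2\sum_{m\ge2}c_m^2 .$$
Here $L_0=1$, $L_1=1-u,\ldots$ are the Laguerre polynomials, which are orthonormal for $e^{-u}du$. Thus $c_0=\int\phi(u)|u|e^{-u^2}du$ is the integral of $\phi$ against the limiting spectral distribution \cite{BoM}. The \emph{Laguerre rank}, or simply the \emph{rank}, of $\phi$ is the least $r\ge1$ with $c_r\neq0$. It is finite unless $f$ is almost everywhere constant.

Let $\theta_1,\theta_2,\ldots$ be independent uniform angles, independent of the entries, and let $\E_\theta$ denote expectation over the angles only. Put
\begin{equation}\label{defK}
K_n(f)=\E_\theta f\Big(\frac1{\sqrt n}\sum_{j=1}^nx_je^{\ii\theta_j}\Big),\qquad
w_\phi=\frac1{\sqrt n}\big\{\Tr\phi(RC_n)-nK_n(f)\big\}.
\end{equation}
So $K_n(f)$ is the mean of $f$ at the endpoint of the planar random walk with step lengths $|x_j|/\sqrt n$, whose law was computed by Kluyver \cite{Kl}. It is a symmetric function of $|x_1|,\ldots,|x_n|$. The first theorem says that this centring removes all dependence on the law of the entries.

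\begin{theorem}\label{thm1}
Suppose that the $x_j$ are independent and satisfy \eqref{cond}, and that $\phi$ is admissible. Then, as $n\to\infty$,
$$w_\phi\dto N(0,\sigma_\phi^2).$$
\end{theorem}

The second theorem determines when the centring can be taken deterministic. Write
$$\alpha_r=\frac{4r}{2r-1},\qquad\text{so that}\quad \alpha_1=4,\ \ \alpha_2=\tfrac83,\ \ \alpha_3=\tfrac{12}5,\ \ldots$$

\begin{theorem}\label{thm2}
Suppose that the $x_j$ are independent and satisfy \eqref{cond}, and that $\phi$ is admissible of finite rank $r$.
\begin{enumerate}
\item[(i)] If $\{x_j^4\}$ is uniformly integrable and $\frac1n\sum_{j\le n}\E x_j^4\to\kappa$, then
$$\frac{\Tr\phi(RC_n)-nc_0}{\sqrt n}\dto N\big(0,\sigma_\phi^2+(\kappa-1)c_1^2\big).$$
\item[(ii)] If $r\ge2$ and $\sup_j\Pp(|x_j|>t)=o(t^{-\alpha_r})$ as $t\to\infty$, then
$$\frac{\Tr\phi(RC_n)-nc_0}{\sqrt n}\dto N(0,\sigma_\phi^2).$$
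\item[(iii)] Let the $x_j$ be i.i.d., with $x_1^2$ not almost surely constant. There are constants $b_n\in\R$ and $s_n>0$ with $(\Tr\phi(RC_n)-b_n)/s_n\dto N(0,1)$ if and only if, as $t\to\infty$,
\begin{equation}\label{sharp}
\begin{cases}
t^4\,\Pp(|x_1|>t)=o\big(\E\min\{x_1^4,t^4\}\big)&\text{when }r=1,\\[2pt]
t^{\alpha_r}\,\Pp(|x_1|>t)\to0&\text{when }r\ge2.
\end{cases}
\end{equation}
\end{enumerate}
\end{theorem}

The third theorem describes the limit for heavier tails. Define numbers $\beta_m$ and polynomials $H_m$ by
\begin{equation}\label{defH}
\begin{gathered}
\mathcal I(y)=\sum_{m\ge0}\frac{y^m}{(m!)^2}=\exp\Big(\sum_{m\ge1}\beta_my^m\Big),\\
\sum_{m\ge0}H_m(p_1,\ldots,p_m)\frac{y^m}{m!}=\exp\Big(\sum_{m\ge1}\beta_mp_my^m\Big).
\end{gathered}
\end{equation}
For example, $H_1=p_1$ and $H_2=p_1^2-\frac12p_2$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process on $(0,\infty)$. For $2<\alpha<4$ put
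$$P_1=\lim_{u\to\infty}\Big(\sum_{\Gamma_i\le u}\Gamma_i^{-2/\alpha}-\int_0^us^{-2/\alpha}ds\Big),\qquad P_m=\sum_{i\ge1}\Gamma_i^{-2m/\alpha}\quad(m\ge2).$$

\begin{theorem}\label{thm3}
Suppose that the $x_j$ are i.i.d.\ with mean zero and variance one, and that $\Pp(|x_1|>t)$ is regularly varying of index $-\alpha$, where $2<\alpha<4$. Choose $d_n$ with $n\Pp(|x_1|>d_n)\to1$. Let $\phi$ be admissible of finite rank $r$, and put $\mathcal Z=(-1)^rc_rH_r(P_1,\ldots,P_r)$.
\begin{enumerate}
\item[(i)] If $\alpha<\alpha_r$, then
$$\frac{\Tr\phi(RC_n)-nc_0}{n^{1-r}d_n^{2r}}\dto\mathcal Z.$$
\item[(ii)] If $r\ge2$ and $\Pp(|x_1|>t)\sim\eta t^{-\alpha_r}$ with $\eta>0$, then
$$\frac{\Tr\phi(RC_n)-nc_0}{\sqrt n}\dto\mathcal N+\eta^{r-1/2}\mathcal Z,$$
where $\mathcal N$ is $N(0,\sigma_\phi^2)$ and independent of $\mathcal Z$.
\end{enumerate}
In both cases the limit is neither Gaussian nor constant.
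\end{theorem}

\begin{remark}
Theorem \ref{thm2}(i) contains the CLT of \cite{MS}. Under the assumptions made there, the trace formula \eqref{trace} below gives $\E\Tr RC_n^{2p}=p!\,n+O(1)$, so one may centre by the expectation. For $\phi(u)=u^{2p}$ we have $c_m=(-1)^mp!\binom pm$. The resulting variance agrees with that in the arXiv version of \cite{MS} once the factor $2-\one_{\{s=0\}}$ there is replaced by $2$. This correction can be checked directly. For Gaussian entries, $\Tr RC_n^4$ is, up to $O_P(1)$, twice a sum of $\lfloor (n-1)/2\rfloor$ independent squared standard exponentials. The limiting variance is therefore $40$, whereas the uncorrected formula gives $112/3$.
\end{remark}

\begin{remark}
Every rank occurs, since $L_r(u^2)$ has rank $r$. For instance, the critical tail exponent is $4$ for $\Tr RC_n^4$ and $8/3$ for $\Tr(RC_n^4-4RC_n^2)$. For the number of eigenvalues in $[u,v]$, where $0<u<v$, we have $c_1=\frac12(v^2e^{-v^2}-u^2e^{-u^2})$. If this is nonzero, the critical exponent is $4$ and the limit in Theorem \ref{thm3}(i) is $\alpha/2$-stable. If it is zero, then $c_2=\frac14u^2e^{-u^2}(u^2-v^2)\ne0$ and the critical exponent is $8/3$. The entries may be discrete in all three theorems.
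\end{remark}

Several ingredients come from earlier work. The fourth moment correction in Theorem \ref{thm2}(i) is that of \cite{FS}. The reduction of polynomial statistics to multilinear forms, followed by an invariance principle \cite{MOO,NPR}, was used for random trigonometric polynomials by Angst and Poly \cite{AP}. Chen, Fang and Zhang \cite{CFZ} use such a reduction, with Laguerre expansions, for Littlewood polynomials. Extending a CLT from a dense class of test functions through a variance bound is the method of \cite{Sh}. Trigonometric weights are known to compensate for the discreteness of the entries; see for example \cite{CN}. The role of the rank resembles that of the Hermite rank in \cite{BrM,DM}. To our knowledge, the centring \eqref{defK}, the second moment estimate for it in Lemma \ref{lem:cf}(c), and the thresholds $\alpha_r$ for $r\ge2$ are new.

Section \ref{sec1} contains an expansion of $K_n(f)$ and the proof of Theorem \ref{thm1}. Theorems \ref{thm2} and \ref{thm3} are deduced from these in Sections \ref{sec2} and \ref{sec3}.

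\section{Proof of Theorem \ref{thm1}}\label{sec1}

We start with notation. The letters $c$ and $C$ denote positive constants which may change from line to line. We identify $\mathbb C$ with $\R^2$ and write $e(\theta)=(\cos\theta,\sin\theta)$. The dot product is extended bilinearly to vectors $\zeta=t+\ii b$ with $t,b\in\R^2$. We put $\hat g(t)=(2\pi)^{-2}\int g(z)e^{-\ii t\cdot z}dz$.

For $k\in\Z_n$ let $\vartheta_{jk}=2\pi jk/n$ and $X_k=n^{-1/2}\sum_jx_je^{\ii\vartheta_{jk}}$. The vectors $v_k=(e^{\ii\vartheta_{jk}})_{j\le n}$ satisfy $RC_nv_k=e^{2\pi\ii k/n}X_kv_{-k}$. Hence the eigenvalues of $RC_n$ are $\pm|X_k|$ for $1\le k<n/2$, together with one eigenvalue of modulus $|X_k|$ for each $k$ with $2k\equiv0$. Since $\E|X_k|^2=1$,
\begin{equation}\label{defT}
w_\phi=T_n(f)+o_P(1),\qquad\text{where}\quad T_n(f)=\frac1{\sqrt n}\sum_{k\in\Z_n}\{f(X_k)-K_n(f)\}.
\end{equation}
We also use $K_n$ and $T_n$ for functions which are not radial.

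Given $A$ as in \eqref{adm}, let $B=4A$, $\mathcal B=\{(\pm B,0),(0,\pm B)\}$ and $\Theta(z)=\sum_{b\in\mathcal B}e^{b\cdot z}$. Then $\Theta(z)\ge e^{B|z|/\sqrt2}$, and $g=f/\Theta$ satisfies
\begin{equation}\label{weight}
f(z)=\sum_{b\in\mathcal B}e^{b\cdot z}g(z),\qquad |g(z)|\le Ce^{-|z|}.
\end{equation}

For $a\in\R^n$ define $S_a=\sum_ja_je(\theta_j)$ and
$$p_1=\sum_ja_j^2-1,\qquad p_m=\sum_ja_j^{2m}\quad(m\ge2),\qquad\delta=|p_1|+\sqrt{p_2}.$$
Unless $a$ is said to be deterministic, these symbols refer to $a_j=x_j/\sqrt n$, so that $K_n(f)=\E_\theta f(S_a)$. Under \eqref{cond}, both $p_1$ and $\max_ja_j^2$ tend to zero in probability, and hence so does $\delta$. Since $\beta_1=1$, it follows from \eqref{defH} that
\begin{equation}\label{shapeH}
\begin{gathered}
H_m-p_1^m\text{ is a linear combination of products }p_{k_1}\cdots p_{k_s}\\
\text{with }k_1+\cdots+k_s=m\text{ and }s\le m-1.
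\end{gathered}
\end{equation}
In particular $H_m=O(\delta^m)$. Finally, with $y=-\zeta\cdot\zeta/4$,
$$\Phi_a(\zeta):=\E_\theta e^{\ii\zeta\cdot S_a}=\prod_j\mathcal I(a_j^2y).$$

\begin{lemma}\label{lem:walk}
Let $a\in\R^n$ be deterministic. The constants below do not depend on $a$ or $n$.
\begin{enumerate}
\item[(a)] For all $B$ and $N$ there are $\delta_0,C>0$ such that $|\Phi_a(t+\ii b)|\le C(1+|t|)^{-N}$ whenever $\delta\le\delta_0$ and $|b|\le B$.
\item[(b)] Let $\phi$ be admissible and $r\ge1$. For sufficiently small $\delta$,
\begin{equation}\label{exp1}
\E_\theta f(S_a)=\sum_{m=0}^r(-1)^mc_mH_m(p_1,\ldots,p_m)+O(\delta^{r+1}).
\end{equation}
If $r$ is the rank of $\phi$, then also
\begin{equation}\label{exp2}
\E_\theta f(S_a)=F(p_1)+O(p_2\delta^{r-2}),\qquad\text{where}\quad F(s)=\sum_{m\ge0}c_m(-s)^m .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) There are absolute constants $c,b_0>0$ with
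$$|\E_\theta e^{\ii(t+\ii b)\cdot e(\theta_1)}|\le(1+|t|^2)^{-c}e^{|b|^2}\qquad(t\in\R^2,\ |b|\le b_0).$$
For small $|t|$ this follows from $\log\mathcal I(y)=y+O(|y|^2)$ and $\operatorname{Re}y=(|b|^2-|t|^2)/4$. For large $|t|$ the left side is $O(|t|^{-1/2})$ by stationary phase, uniformly in $|b|\le1$. On the remaining compact annulus it is bounded away from $1$ when $b=0$, and hence when $b$ is small.

Take $\delta_0\le\frac12$ with $B\sqrt{\delta_0}\le b_0$. We have $a_j^2\le\delta_0$ and $\frac12\le\sum a_j^2\le\frac32$. By concavity, $\log(1+a_j^2|t|^2)\ge a_j^2\delta_0^{-1}\log(1+\delta_0|t|^2)$. Hence $|\Phi_a(t+\ii b)|\le C(1+\delta_0|t|^2)^{-c/(2\delta_0)}$, and it remains to take $\delta_0\le c/N$.

(b) Let $G$ be a standard complex Gaussian variable, so that $|G|^2$ is standard exponential and $\E e^{\ii\zeta\cdot G}=e^y$. The generating function
$$\sum_m(-s)^mL_m(u)e^{-u}=(1+s)^{-1}e^{-u/(1+s)}\qquad(|s|<1)$$
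shows that $F(s)=\E f(\sqrt{1+s}\,G)$. Applied to $e^{\ii\zeta\cdot z}$ in place of $f$, it gives $\E[L_m(|G|^2)e^{\ii\zeta\cdot G}]=(-y)^me^y/m!$. Put
$$\Delta(y)=e^{-y}\prod_j\mathcal I(a_j^2y)-e^{p_1y}=\sum_{m\ge2}(H_m-p_1^m)\frac{y^m}{m!},$$
and let $\Delta_r$ be the sum of the terms with $m>r$. Then $e^y\Delta_r(y)=\int e^{\ii\zeta\cdot z}\nu(dz)$ for the signed measure
$$\nu=\mathrm{law}(S_a)-\mathrm{law}(\sqrt{1+p_1}\,G)-\sum_{m=2}^r(-1)^m(H_m-p_1^m)L_m(|z|^2)\,\mathrm{law}(G).$$
We claim that
\begin{equation}\label{rem}
|e^y\Delta_r(y)|\le Cp_2\delta^{r-1}(1+|t|)^{-3}\qquad(\zeta=t+\ii b,\ |b|\le B).
\end{equation}

Since $a_j^2\le\sqrt{p_2}$, there is an absolute constant $c'>0$ such that
\begin{equation}\label{Dsmall}
|\Delta(y)|\le Cp_2|y|^2|e^{p_1y}|\qquad\text{when }\sqrt{p_2}\,|y|\le c'.
\end{equation}
So $|\Delta|\le Cp_2\delta^{-2}$ on the disc $|y|\le c'/\delta$. Cauchy's estimates give
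\begin{equation}\label{cauchy}
|H_m-p_1^m|\le C_mp_2\delta^{m-2},
\end{equation}
and $|\Delta_r(y)|\le Cp_2\delta^{r-1}|y|^{r+1}$ for $|y|\le c'/(2\delta)$. As $|e^y|\le Ce^{-|t|^2/4}$, this proves \eqref{rem} for such $y$.

Next, for all $t$ we have $|e^y\Delta(y)|\le Cp_2(1+|t|)^{-2r-1}$. This follows from \eqref{Dsmall} if $\sqrt{p_2}|y|\le c'$. Otherwise it follows from (a) with $N=2r+5$ and the inequality $1\le Cp_2|y|^2$. By \eqref{cauchy}, the same bound holds for $e^y\Delta_r(y)$. When $|y|>c'/(2\delta)$ we may multiply the bound by $(2\delta|y|/c')^{r-1}\ge1$, and \eqref{rem} follows.

By Fourier inversion and \eqref{rem}, for each $b\in\mathcal B$ the measure $e^{b\cdot z}\nu(dz)$ has a density bounded by $Cp_2\delta^{r-1}$. Now \eqref{weight} yields
$$\E_\theta f(S_a)=F(p_1)+\sum_{m=2}^r(-1)^mc_m(H_m-p_1^m)+O(p_2\delta^{r-1}).$$
Expanding $F$ and using $p_2\le\delta^2$ gives \eqref{exp1}. If $r$ is the rank, \eqref{cauchy} gives \eqref{exp2}.
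\end{proof}

We shall need a truncation that keeps the mean exactly zero. Let $\omega(u)=\sup_j\E[x_j^2\one_{\{|x_j|>u\}}]$. Choose $\varepsilon_n\to0$ so slowly that $\omega(\tau_n)/\varepsilon_n^2\to0$, where $\tau_n=\varepsilon_n\sqrt n/2$. The mean $\mu_j$ of $x_j\one_{\{|x_j|\le\tau_n\}}$ satisfies $|\mu_j|\le\omega(\tau_n)/\tau_n$. Let $\tilde x_j$ be $x_j\one_{\{|x_j|\le\tau_n\}}$ plus an independent variable which equals $-\tau_n\operatorname{sgn}\mu_j$ with probability $|\mu_j|/\tau_n$ and is zero otherwise. Then, uniformly in $j$,
\begin{equation}\label{trunc}
\E\tilde x_j=0,\quad|\tilde x_j|\le\varepsilon_n\sqrt n,\quad\E(\tilde x_j-x_j)^2=o(1),\quad\Pp(\tilde x_j\ne x_j)=o(1/n).
\end{equation}
So in statements which hold in probability we may replace $x_j$ by $\tilde x_j$.

As in \cite{AS17,MS}, let $A_{2p}$ be the set of $I=(i_1,\ldots,i_{2p})\in\{1,\ldots,n\}^{2p}$ with $\sum_s(-1)^si_s\equiv0\pmod n$. Let $A'_{2p}$ be the subset of vectors with distinct entries, and write $x_I=x_{i_1}\cdots x_{i_{2p}}$. Then
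\begin{equation}\label{trace}
\Tr RC_n^{2p}=\sum_{k\in\Z_n}|X_k|^{2p}=n^{1-p}\sum_{I\in A_{2p}}x_I .
\end{equation}
For $m\ge2$ define the multilinear form $W_m(x)=n^{1/2-m}\sum_{I\in A'_{2m}}x_I$.

\begin{lemma}\label{lem:poly}
For every even polynomial $Q$ there is a finite linear combination $W_Q$ of $W_2,W_3,\ldots$, with coefficients depending only on $Q$, such that $w_Q=W_Q(x)+o_P(1)$ under \eqref{cond}.
\end{lemma}

\begin{proof}
It suffices to treat $Q(u)=u^{2p}$ with $p\ge1$, and we use the truncated variables. Each $I$ induces a partition $\pi$ of the positions $\{1,\ldots,2p\}$ according to equality of entries. Call $\pi$ \emph{balanced} if each block has as many odd as even positions. (The corresponding vectors are the odd-even pair matched vectors of \cite{MS}.) Averaging over the angles shows that $nK_n(|z|^{2p})$ is exactly the part of \eqref{trace} that comes from balanced partitions. Hence
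$$T_n(|z|^{2p})=\sum_{\pi\text{ not balanced}}U_\pi,\qquad U_\pi=n^{1/2-p}\sum_{I\in A_{2p}\text{ inducing }\pi}\tilde x_I .$$

Expand $\E U_\pi^2$ as a sum over pairs $(I,I')$, and group the pairs by the partition that they induce on all $4p$ positions. Only partitions without singletons contribute. Suppose such a partition has $h$ blocks. By \eqref{trunc}, $|\E\tilde x_I\tilde x_{I'}|\le C(\varepsilon_n\sqrt n)^{4p-2h}$. The conditions $I,I'\in A_{2p}$ are two congruences in the $h$ block values, with a fixed integer matrix. Its rank $\varrho$ over $\mathbb Q$ is at least one, because $\pi$ is not balanced. By the Smith normal form there are $O(n^{h-\varrho})$ solutions. The contribution to $\E U_\pi^2$ is therefore
$$O\big(n^{1-\varrho}\varepsilon_n^{4p-2h}\big),$$
which tends to zero unless the partition is a pairing and $\varrho=1$.

If $\pi$ has a block of size at least three, no pairing occurs. If $\pi$ has a block consisting of two positions of equal parity, then in a pairing the two copies of this block give a $2\times2$ minor equal to $\pm4$, so $\varrho=2$. In both cases $U_\pi\to0$ in $L^2$.

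Every remaining $\pi$ consists of $p-m$ odd-even pairs, $m$ odd singletons and $m$ even singletons, for some $m\ge1$. If $m=1$, the congruence forces the two singletons to have equal values, so $U_\pi=0$. Let $m\ge2$. Then
$$U_\pi=n^{1/2-p}\sum_{I\in A_{2m}'}\tilde x_I\sum_J\tilde x_J^2,$$
where $J$ runs over the $(p-m)$-tuples of distinct indices not occurring in $I$. Let $N_m=O(n^{2m-1})$ be the number of pairs $I,I'\in A'_{2m}$ with the same set of entries. Only these pairs contribute to $\E W_m(\tilde x)^2$ and to $\E U_\pi W_m(\tilde x)$, so both equal $n^{1-2m}N_m+o(1)$. The pairings in $\E U_\pi^2$ correspond to the same pairs $(I,I')$ together with disjoint $J,J'$. So $\E U_\pi^2=n^{1-2m}N_m+o(1)$ as well, and $U_\pi-W_m(\tilde x)\to0$ in $L^2$. The lemma follows from \eqref{defT} and \eqref{trunc}.
\end{proof}

The next proof uses the following form of hypercontractivity; see \cite[Section 3]{MOO}.

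\begin{result}\label{res:hyper}
Let $D$ be a multilinear polynomial of degree at most $d$ in independent variables with mean zero, variance one and fourth moments at most $\beta$. Then $\E D^4\le C(d,\beta)(\E D^2)^2$.
\end{result}

\begin{lemma}\label{lem:clt}
Let $y_1,y_2,\ldots$ be independent and uniformly bounded, with mean zero and variance one. Put $V(y)=n^{-1/2}\sum_{j\le n}(y_j^2-1)$. For every even polynomial $Q$ and all $u,u'\in\R$,
$$\E e^{\ii uW_Q(y)+\ii u'V(y)}=\exp\big\{-\tfrac12u^2\sigma_Q^2-\tfrac12u'^2\Var V(y)\big\}+o(1).$$
\end{lemma}

\begin{proof}
Replace the pairs $(y_j,y_j^2-1)$, one at a time, by independent centred Gaussian pairs $(\gamma_j,\gamma_j')$ with the same covariances. The exponent is an affine function of the $j$th pair. The coefficient of the second coordinate is $O(n^{-1/2})$. The coefficient $D_j$ of the first coordinate in $W_Q$ is multilinear in the other variables. It satisfies $\E D_j^2=O(1/n)$, since $O(n^{2m-2})$ vectors of $A_{2m}'$ contain $j$. By Result \ref{res:hyper}, $\E|D_j|^3=O(n^{-3/2})$. Taylor's formula now shows that each replacement changes the expectation by $O(n^{-3/2})$. So it suffices to consider $W_Q(\gamma)$ and $V'=n^{-1/2}\sum\gamma_j'$.

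For the entries $\gamma_j$, the variables $X_k$ with $1\le k<n/2$ are independent standard complex Gaussians, and $\delta^2=O_P(1/n)$. By Parseval's identity, $np_1=-\sum_kL_1(|X_k|^2)$. Lemma \ref{lem:poly} and \eqref{exp1} with $r=1$ give
$$W_Q(\gamma)=\sum_{1\le k<n/2}\xi_k+o_P(1),\qquad\xi_k=\frac2{\sqrt n}\sum_{m\ge2}c_mL_m(|X_k|^2),$$
where the $c_m$ are the coefficients of $Q$. By the classical CLT, $\sum_k\xi_k\dto N(0,\sigma_Q^2)$.

Write $V'=\sum_{1\le k<n/2}\ell_k+V''$, where $\ell_k$ is a real linear function of $X_k$ and $V''$ is independent of these $X_k$. Then $\sum\E\ell_k^2\le\Var V'=O(1)$. As $\xi_k$ is even in $X_k$ and $\ell_k$ is odd,
$$\big|\E e^{\ii u\xi_k+\ii u'\ell_k}-\E e^{\ii u\xi_k}\,\E e^{\ii u'\ell_k}\big|=\big|\Cov(e^{\ii u\xi_k},\cos u'\ell_k)\big|\le Cn^{-1/2}\E\ell_k^2 .$$
Summing over $k$, we see that the joint characteristic function factorizes up to an error $O(n^{-1/2})$.
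\end{proof}

The passage from polynomials to admissible functions rests on the next lemma. Its proof is given after that of Theorem \ref{thm1}.

\begin{lemma}\label{lem:cont}
Assume \eqref{cond} and \eqref{adm}, and let $B=4A$. For every $\epsilon>0$,
$$\limsup_{n\to\infty}\Pp(|w_\phi|>\epsilon)\le\frac C{\epsilon^2}\int_{\R^2}f(z)^2e^{-B|z|}dz,$$
where $C$ depends only on $A$ and the laws of the $x_j$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm1}]
Polynomials are dense in $L^2(\R,|u|e^{-B|u|}du)$, because this measure has an exponential moment. Taking even parts, we find even polynomials $Q_\ell$ with $\int(f(z)-Q_\ell(|z|))^2e^{-B|z|}dz\to0$. Since $e^{-|z|^2}\le Ce^{-B|z|}$, it follows that $\sigma_{Q_\ell}\to\sigma_\phi$.

For large $\Lambda$ let $y_j^\Lambda$ be $x_j\one_{\{|x_j|\le\Lambda\}}$, centred and scaled to variance one. By \eqref{cond}, $\sup_j\E(x_j-y_j^\Lambda)^2\to0$ as $\Lambda\to\infty$. For $I,I'\in A'_{2m}$, the variables $x_I-y^\Lambda_I$ and $x_{I'}-y^\Lambda_{I'}$ are orthogonal unless $I$ and $I'$ have the same set of entries. Therefore, for all $n$,
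$$\E\big(W_m(x)-W_m(y^\Lambda)\big)^2\le C_m\sup_j\E(x_j-y_j^\Lambda)^2 .$$
Apply Lemma \ref{lem:cont} to $\phi-Q_\ell$, which satisfies \eqref{adm} with the same $A$, and Lemma \ref{lem:poly} to $Q_\ell$. If $\Lambda_\ell\to\infty$ fast enough, we obtain
\begin{equation}\label{approx}
\lim_{\ell\to\infty}\limsup_{n\to\infty}\Pp\big(|w_\phi-W_{Q_\ell}(y^{\Lambda_\ell})|>\epsilon\big)=0\qquad\text{for all }\epsilon>0.
\end{equation}
By Lemma \ref{lem:clt}, $W_{Q_\ell}(y^{\Lambda_\ell})\dto N(0,\sigma^2_{Q_\ell})$ for each $\ell$. The theorem follows.
\end{proof}

It remains to prove Lemma \ref{lem:cont}. For the rest of this section $X_k$, $K_n$ and $T_n$ are built from the $\tilde x_j$, and $a_j=\tilde x_j/\sqrt n$. For large $n$ we have $\E a_j=0$, $|a_j|\le1$ and $\E a_j^2\le2/n$. Let
$$\zeta=t+\ii b,\qquad\xi=s+\ii b',\qquad|b|,|b'|\le2B,\qquad\rho=1+|t|+|s|,$$
and define
$$\chi_j^0(\theta,\theta')=\E\exp\{\ii a_j(\zeta\cdot e(\theta)+\xi\cdot e(\theta'))\}.$$
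Let $\chi_j^1$, $\chi_j^2$ and $\chi_j^3$ be the averages of $\chi_j^0$ over $\theta$, over $\theta'$ and over both. Put $\Pi_\nu(k,l)=\prod_j\chi_j^\nu(\vartheta_{jk},\vartheta_{jl})$ for $0\le\nu\le3$. Thus $\Pi_0(k,l)=\E e^{\ii\zeta\cdot X_k+\ii\xi\cdot X_l}$, and $\Pi_3$ does not depend on $(k,l)$. With $Z_k(\zeta)=e^{\ii\zeta\cdot X_k}-\Phi_a(\zeta)$, independence gives
\begin{equation}\label{four}
\E Z_k(\zeta)Z_l(\xi)=\Pi_0(k,l)-\Pi_1(k,l)-\Pi_2(k,l)+\Pi_3 .
\end{equation}
Let $\Omega$ be the set of $(k,l)\in\Z_n^2$ for which none of $2k$, $2l$, $k+l$, $k-l$ is zero. Its complement has at most $6n$ elements.

\begin{lemma}\label{lem:cf}
There are $u_0,c,C>0$, depending only on $B$ and the laws of the $x_j$, such that the following hold for large $n$.
\begin{enumerate}
\item[(a)] If $(k,l)\in\Omega$ and $|t|+|s|\le u_0\sqrt n$, then $|\Pi_\nu(k,l)|\le Ce^{-c\rho^2}$ for $0\le\nu\le3$.
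\item[(b)] For each $M\ge1$ there are $R,n_M,c_M>0$ with the following property. If $n\ge n_M$, $(k,l)\in\Omega$, both $k$ and $l$ have order greater than $R$ in $\Z_n$, and $u_0\sqrt n\le|t|+|s|\le4M\sqrt n$, then $|\Pi_0(k,l)|\le e^{-c_Mn}$.
\item[(c)] If $|t|,|s|\le2n^{1/10}$, then
$$\Big|\sum_{(k,l)\in\Omega}\E Z_k(\zeta)Z_l(\xi)\Big|\le Cne^{-c\rho^2}.$$
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{cond} and \eqref{trunc}, the $\tilde x_j^2$ are uniformly integrable and their means tend to one uniformly. So there is $u_0>0$ with $|\E e^{\ii u\tilde x_j}|\le1-u^2/4$ for $|u|\le2u_0$, all $j$ and all large $n$. Fix a continuous function $h$ with $0\le h(u)\le u^2/4$, equal to $u^2/4$ for $|u|\le u_0$ and to zero for $|u|\ge2u_0$. Put
$$u(\theta,\theta')=n^{-1/2}(t\cdot e(\theta)+s\cdot e(\theta')),\qquad u_j=u(\vartheta_{jk},\vartheta_{jl}).$$
We have $\chi_j^0=\E e^{\ii u\tilde x_j}e^{-va_j}$ with $v$ real and $|v|\le4B$. Also $e^{-va_j}=1-va_j+O(a_j^2)$ and $|\E a_je^{\ii u\tilde x_j}|=|\E a_j(e^{\ii u\tilde x_j}-1)|\le2\rho/n$. Hence
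\begin{equation}\label{point}
|\chi_j^0(\theta,\theta')|\le1-h(u(\theta,\theta'))+C\rho/n .
\end{equation}

(a) In this range $h(u)=u^2/4$. For $(k,l)\in\Omega$, orthogonality gives $\sum_ju_j^2=(|t|^2+|s|^2)/2$. The same holds if $u^2$ is first averaged over one or both angles. So \eqref{point} gives $|\Pi_\nu|\le\exp\{-(|t|^2+|s|^2)/8+C\rho\}$.

(b) By \eqref{point} it suffices to show that $\frac1n\sum_jh(u_j)$ is bounded away from zero when $R$ is large. Suppose not. Then it tends to zero along a sequence of choices of $(n,k,l,t,s)$ in which the orders of $k$ and $l$ tend to infinity. The measure $\frac1n\sum_j\delta_{(\vartheta_{jk},\vartheta_{jl})}$ on the two-dimensional torus has as its Fourier transform the indicator of a subgroup of $\Z^2$. Along a subsequence these indicators converge pointwise, so the measures converge weakly to the Haar measure of a closed subgroup $\mathcal G$. We may also assume that $t/\sqrt n\to t_*$ and $s/\sqrt n\to s_*$. The function $u_*(\theta,\theta')=t_*\cdot e(\theta)+s_*\cdot e(\theta')$ then satisfies
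$$\int_{\mathcal G}u_*^2=\tfrac12(|t_*|^2+|s_*|^2)>0,\qquad\int_{\mathcal G}h(u_*)=0.$$

Since the orders tend to infinity, $\mathcal G$ projects onto each of the two circles. It has finitely many components, so its identity component does too. Hence $u_*$ has mean zero on every component of $\mathcal G$. On some component it is not identically zero, and by connectedness it takes a value in $(0,u_0)$ there. This contradicts $\int_{\mathcal G}h(u_*)=0$.

(c) For complex $U$ with $|\operatorname{Im}U|\le4B$ and $|U|\le C\rho$, the function $\E e^{\ii a_jU}-1$ is $O(\rho^2/n)$. Its first derivative is $O(\rho/n)$, and its derivatives of orders two to four are $O(1/n)$. By the chain rule, $\|\chi_j^\nu-1\|_{C^4}\le C\rho^4/n$, which is $o(1)$ in the present range. Fix $\nu\in\{0,1,2\}$ and put $\Psi_j=\log\chi_j^\nu-\log\chi_j^3$. Since $\chi_j^3$ is the mean of $\chi_j^\nu$, the Fourier coefficients of $\Psi_j$ on the torus satisfy
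$$|\hat\Psi_j(0)|\le C\rho^8n^{-2},\qquad|\hat\Psi_j(q)|\le C\rho^4n^{-1}|q|^{-4}\quad(q\in\Z^2\setminus\{0\}).$$
We have $\Pi_\nu(k,l)=\Pi_3e^{D(k,l)}$, where
$$D=\sum_{q\in\Z^2}D_q,\qquad D_q(k,l)=\sum_{j=1}^n\hat\Psi_j(q)e^{2\pi\ii j(q_1k+q_2l)/n}.$$

Let $q\ne0$ and $d=\gcd(q_1,q_2,n)\le|q|$. The nonempty fibres of the map $(k,l)\mapsto q_1k+q_2l$ from $\Z_n^2$ to $\Z_n$ have $nd$ elements. So by Parseval's identity,
$$\sum_{k,l}|D_q(k,l)|^2\le n^2d\sum_j|\hat\Psi_j(q)|^2\le Cn\rho^8|q|^{-7}.$$
Exactly $d$ values of $j$ satisfy $jq_1\equiv jq_2\equiv0\pmod n$, so
$$\Big|\sum_{k,l}D_q(k,l)\Big|\le n^2d\max_j|\hat\Psi_j(q)|\le Cn\rho^4|q|^{-3}.$$
Also $|D_0|\le C\rho^8/n$ and $\rho^8\le Cn$. Summing over $q$, with Minkowski's inequality for the first bound, we get
$$\sum_{k,l}|D(k,l)|^2\le Cn\rho^8,\qquad\Big|\sum_{k,l}D(k,l)\Big|\le Cn\rho^8 .$$

By the Cauchy--Schwarz inequality, the sum of $|D|$ over the complement of $\Omega$ is at most $Cn\rho^4$. Hence $|\sum_\Omega D|\le Cn\rho^8$. The inequality $|e^D-1-D|\le|D|^2\max\{1,|e^D|\}$ gives
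$$|\Pi_\nu-\Pi_3-\Pi_3D|\le|D|^2\max\{|\Pi_3|,|\Pi_\nu|\}.$$
With (a), we conclude that $|\sum_\Omega(\Pi_\nu-\Pi_3)|\le Cn\rho^8e^{-c\rho^2}$. Now use \eqref{four} and decrease $c$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cont}]
Let $g$ be as in \eqref{weight}. The lower bound on $\Theta$ and the Cauchy--Schwarz inequality give $\|g\|_1^2+\|g\|_2^2\le C\int f^2e^{-B|z|}dz$. So it suffices to show, for fixed $b\in\mathcal B$, that
\begin{equation}\label{goal}
\limsup_n\Pp\big(|T_n(e^{b\cdot z}g)|>\epsilon\big)\le C\epsilon^{-2}(\|g\|_1^2+\|g\|_2^2).
\end{equation}
Constants which may depend on $g$ are written $C_g$.

\smallskip
\noindent\textbf{Step 1. Smoothing.} Let $\mathbb D(z,\varepsilon)$ be the open disc with centre $z$ and radius $\varepsilon$. We claim that
\begin{equation}\label{osc}
\int\osc(g;\mathbb D(z,\varepsilon))\,dz\le C_g(\varepsilon+\varepsilon^2)\qquad(\varepsilon>0).
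\end{equation}
For $\varepsilon>1$ this follows from $|g(z)|\le C_ge^{-|z|}$. For $\varepsilon\le1$, let $v(u)$ be the total variation of $\phi$ on $[-u,u]$, with $v(u)=0$ for $u<0$. Since $|\nabla\Theta|\le B\Theta$, the integrand is at most
$$C_ge^{-B|z|/\sqrt2}\big\{v(|z|+\varepsilon)-v(|z|-\varepsilon)+\varepsilon e^{A|z|}\big\}.$$
Now $\int_m^{m+1}\{v(u+\varepsilon)-v(u-\varepsilon)\}du\le2\varepsilon v(m+2)$, so \eqref{osc} follows from \eqref{adm} in polar coordinates.

Fix a real Schwartz function $\psi$ such that $(2\pi)^2\hat\psi$ equals one for $|t|\le1$ and zero for $|t|\ge2$. For $\lambda\ge1$ put $g_\lambda(z)=\int g(z-z'/\lambda)\psi(z')dz'$. Then $\|g_\lambda\|_q\le C\|g\|_q$ for $1\le q\le\infty$. The supremum of $|g-g_\lambda|$ on $\mathbb D(z,1/\lambda)$ is at most $\int|\psi(z')|\osc(g;\mathbb D(z,(1+|z'|)/\lambda))dz'$. So \eqref{osc} gives
\begin{equation}\label{smooth}
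\|g-g_\lambda\|_1\le\int\sup_{\mathbb D(z,1/\lambda)}|g-g_\lambda|\,dz\le C_g/\lambda .
\end{equation}

Fix $M\ge1$. From now on $\lambda=M\sqrt n$, and we write
$$g^{(1)}=g_{n^{1/10}},\qquad g^{(2)}=g_\lambda-g_{n^{1/10}},\qquad g^{(3)}=g-g_\lambda,\qquad f_i=e^{b\cdot z}g^{(i)}.$$
Take $R\ge2$ as in Lemma \ref{lem:cf}(b), and call $k$ \emph{good} if its order exceeds $R$. At most $R^2$ elements of $\Z_n$ are not good. Each term $f_i(X_k)-K_n(f_i)$ is bounded by $C_g(e^{B|X_k|}+e^{B^2\sum a_j^2})$, which is $O_P(1)$ uniformly in $k$. So deleting a bounded number of terms changes $T_n(f_i)$ by $o_P(1)$.

Let $\varphi$ be continuous and integrable, with $\hat\varphi$ supported in $|t|\le4\lambda$. Fourier inversion and Lemma \ref{lem:cf}(a),(b) with $s=0$ show that, for large $n$ and good $k$,
\begin{equation}\label{band}
|\E e^{b'\cdot X_k}\varphi(X_k)|\le C\|\varphi\|_1\qquad(|b'|\le2B),
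\end{equation}
where $C$ does not depend on $M$. If $\hat\varphi$ is supported in $|t|\le u_0\sqrt n$, only part (a) is needed. In that case \eqref{band} holds for all $k$ with $2k\ne0$, and the same bound holds for $\E K_n(e^{b'\cdot z}\varphi)$.

\smallskip
\noindent\textbf{Step 2. Low frequencies.} Put
$$Y_k=f_1(X_k)-K_n(f_1)=\int\widehat{g^{(1)}}(t)Z_k(t-\ii b)\,dt.$$
By Lemma \ref{lem:cf}(c), $|\sum_\Omega\E Y_kY_l|\le Cn\|g\|_1^2$. By Jensen's inequality and \eqref{band} with $\varphi=(g^{(1)})^2$ and $b'=2b$, we have $\E Y_k^2\le C\|g\|_2^2$ when $2k\ne0$. At most $2n$ pairs with $2k\ne0$ and $2l\ne0$ lie outside $\Omega$. Hence
$$\E\Big(\frac1{\sqrt n}\sum_{2k\ne0}Y_k\Big)^2\le C(\|g\|_1^2+\|g\|_2^2).$$
So the bound \eqref{goal} holds for $T_n(f_1)$.

\smallskip
\noindent\textbf{Step 3. Intermediate frequencies.} The transform of $g^{(2)}$ is bounded by $C_g$ and supported in $n^{1/10}\le|t|\le2\lambda$. Lemma \ref{lem:walk}(a) with $N=12$ gives $|K_n(f_2)|\le C_g/n$ on the event $\{\delta\le\delta_0\}$, whose probability tends to one. For good $k,l$ with $l\ne\pm k$, Lemma \ref{lem:cf}(a),(b) give
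$$|\E f_2(X_k)f_2(X_l)|\le C_g\lambda^4\big(e^{-cn^{1/5}}+e^{-c_Mn}\big).$$
By \eqref{band} and \eqref{smooth}, $\E f_2(X_k)^2\le C\|g^{(2)}\|_\infty\|g^{(2)}\|_1\le C_gn^{-1/10}$ for good $k$. So $n^{-1/2}\sum_{k\text{ good}}f_2(X_k)\to0$ in $L^2$, and $T_n(f_2)=o_P(1)$.

\smallskip
\noindent\textbf{Step 4. The remainder.} Take a nonzero function $\psi_0$ whose transform is smooth, even, nonnegative and supported in the unit disc. Then $\psi_0$ is real, and positive on the closed unit disc. Applying \eqref{band} to $\varphi(z')=\psi_0(\lambda(z'-z))^2$, we get
$$\E\big[e^{b\cdot X_k}\one_{\{|X_k-z|<1/\lambda\}}\big]\le C\lambda^{-2}\qquad(z\in\R^2,\ k\text{ good}).$$
Moreover,
$$|g^{(3)}(X_k)|\le\frac{\lambda^2}\pi\int\one_{\{|X_k-z|<1/\lambda\}}\sup_{\mathbb D(z,1/\lambda)}|g^{(3)}|\,dz.$$
With \eqref{smooth}, these give $\E|f_3(X_k)|\le C_g/\lambda$ for good $k$. On $\{\delta\le\delta_0\}$, Lemma \ref{lem:walk}(a) shows that $e^{b\cdot z}$ times the density of $S_a$ is bounded. So on this event $|K_n(f_3)|\le C\|g^{(3)}\|_1\le C_g/\lambda$. By Markov's inequality,
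$$\limsup_n\Pp(|T_n(f_3)|>\epsilon)\le\frac{C_g}{M\epsilon},$$
where $C_g$ does not depend on $M$. Combining Steps 2--4 and letting $M\to\infty$ proves \eqref{goal}.
\end{proof}

\section{Proof of Theorem \ref{thm2}}\label{sec2}

By Theorem \ref{thm1}, what is left to study is $K_n(f)$. We need the classical description of the domain of attraction of the normal law \cite[Section XVII.5]{Fe}, and two lemmas.

\begin{result}\label{res:dan}
Let $Y,Y_1,Y_2,\ldots$ be i.i.d.\ and nonnegative, with $\E Y^2=\infty$ and $u^2\Pp(Y>u)=o(\E\min\{Y,u\}^2)$ as $u\to\infty$. Then $\E Y^q<\infty$ for all $0<q<2$, and there are $s_n$ with $s_n/\sqrt n\to\infty$ and $s_n^{-1}\sum_{j\le n}(Y_j-\E Y)\dto N(0,1)$.
\end{result}

\begin{lemma}\label{lem:delta}
Assume \eqref{cond}. If $r\ge2$ and $\sup_j\Pp(|x_j|>t)=o(t^{-\alpha_r})$, then $\delta^r=o_P(n^{-1/2})$.
\end{lemma}

\begin{proof}
Let $t=n^{1/\alpha_r}$. Then $\Pp(\max_{j\le n}|x_j|>t)\to0$. Since $2<\alpha_r<4$, integration of the tail bound gives
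$$\sum_{j\le n}\E[x_j^4\one_{\{|x_j|\le t\}}]=o(t^4),\qquad\sum_{j\le n}\E[x_j^2\one_{\{|x_j|>t\}}]=o(t^2).$$
By the inequalities of Markov and Chebyshev, $\sum x_j^4=o_P(t^4)$ and $\sum(x_j^2-1)=o_P(t^2)$. So $\delta=o_P(t^2/n)$, and $t^2/n=n^{-1/(2r)}$.
\end{proof}

The second lemma selects levels at which the tail behaves regularly. It is a version of the classical construction of P\'olya peaks.

\begin{lemma}\label{lem:peaks}
Let $Y=x_1^2$ and $q(u)=\Pp(Y\ge u)$. If \eqref{sharp} fails, there are $c,C>0$ and arbitrarily large $t$ such that
\begin{equation}\label{peaks}
\E\min\{Y,t\}^2\le Ct^2q(t),\qquad t^{\alpha_r/2}q(t)\ge c,\qquad q(2t)\le\tfrac12q(t).
\end{equation}
\end{lemma}

\begin{proof}
We first find arbitrarily large $t_1$ with the first two properties. If $r=1$, the failure of \eqref{sharp} gives the first, and the first implies the second. Let $r\ge2$, so that $\alpha_r/2<3/2$. There are arbitrarily large $t_0$ with $t_0^{\alpha_r/2}q(t_0)\ge c$. As $q$ is upper semicontinuous, $u^{3/2}q(u)$ attains its maximum over $[0,t_0]$ at some $t_1$. The maximum tends to infinity with $t_0$, and hence so does $t_1$. Moreover $t_1^{\alpha_r/2}q(t_1)\ge t_0^{\alpha_r/2}q(t_0)$, and
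$$\E\min\{Y,t_1\}^2=\int_0^{t_1}2uq(u)\,du\le4t_1^2q(t_1).$$

Since $\E Y<\infty$, we have $uq(u)\to0$. Let $t$ maximize $uq(u)$ over $[t_1,\infty)$. Then the second and third properties hold at $t$. So does the first, because $t_1^2q(t_1)\le t^2q(t)$ and $\int_{t_1}^t2uq(u)du\le2t^2q(t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
(i) Here $\delta^2=O_P(1/n)$, so \eqref{exp1} with $r=1$ gives
$$n^{-1/2}\{\Tr\phi(RC_n)-nc_0\}=w_\phi-c_1V(x)+o_P(1).$$
By the uniform integrability of the fourth powers,
$$\sup_n\E\big(V(x)-V(y^\Lambda)\big)^2\le\sup_j\E\big(x_j^2-(y_j^\Lambda)^2\big)^2\to0\qquad(\Lambda\to\infty).$$
Also $\Var V(x)\to\kappa-1$. The claim follows from \eqref{approx} and Lemma \ref{lem:clt}.

(ii) By \eqref{exp1} and Lemma \ref{lem:delta}, $K_n(f)-c_0=O_P(\delta^r)=o_P(n^{-1/2})$. Now apply Theorem \ref{thm1}.

(iii) Suppose first that \eqref{sharp} holds. For $r\ge2$ we use (ii), noting that $\sigma_\phi^2\ge2c_r^2>0$. For $r=1$ and $\E x_1^4<\infty$ we use (i), noting that $\kappa>1$. For $r=1$ and $\E x_1^4=\infty$, Result \ref{res:dan} gives $\E|x_1|^3<\infty$. So Lemma \ref{lem:delta}, with the exponent $\alpha_2=8/3$, yields $\delta^2=o_P(n^{-1/2})$. By Theorem \ref{thm1} and \eqref{exp1},
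$$\Tr\phi(RC_n)-nc_0=-c_1\sum_{j\le n}(x_j^2-1)+O_P(\sqrt n),$$
and Result \ref{res:dan} gives asymptotic normality.

Now suppose that \eqref{sharp} fails and that $(\Tr\phi(RC_n)-b_n)/s_n\dto N(0,1)$. We show that a few large entries produce deviations which are too likely for a Gaussian limit. Let $t\to\infty$ through the values given by Lemma \ref{lem:peaks}, and put
$$n=\lfloor1/q(t)\rfloor,\qquad\tau=t/n,\qquad\mu=\E[Y\one_{\{Y\ge t\}}],\qquad D_n=n\tau\mu^{r-1}.$$
All limits below are taken along this sequence. We have $\tau/2\le\mu\to0$. The second property in \eqref{peaks} gives $\tau\ge cn^{-1/(2r)}$, and therefore
\begin{equation}\label{Dlarge}
D_n\ge c\sqrt n .
\end{equation}

For a fixed integer $m\ge0$, let $\mathcal E_m$ be the event that exactly $m$ of $x_1^2,\ldots,x_n^2$ lie in $[t,2t)$, that the others lie in $[0,t)$, and that sums over the latter satisfy
$$\Big|{\sum}'x_j^2-n(1-\mu)\Big|\le C_1t,\qquad{\sum}'x_j^4\le C_1t^2 .$$
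Given the first two conditions, $\sum'x_j^2$ is a sum of i.i.d.\ terms with mean $n(1-\mu)+O(m+1)$, and $\sum'x_j^4$ has mean at most $Ct^2$ by \eqref{peaks}. So $C_1$ can be chosen independently of $m$ in such a way that the two inequalities have conditional probability at least $\frac12$ for large $n$. Since $nq(t)\to1$ and $q(t)-q(2t)\ge q(t)/2$,
\begin{equation}\label{probE}
\liminf\Pp(\mathcal E_m)\ge\frac1{2e\,2^m\,m!}.
\end{equation}
On $\mathcal E_m$ we have
\begin{equation}\label{onE}
m-C_1\le\frac{p_1+\mu}\tau\le2m+C_1,\qquad p_k\le2^k(m+C_1)\tau^k\quad(k\ge2).
\end{equation}

We claim that, along a subsequence, there are numbers $k_n$ and constants $c,C,m_0$ such that, for each $m\ge m_0$ and all large $n$,
\begin{equation}\label{dev}
|nK_n(f)-k_n|\le CD_n\ \text{ on }\mathcal E_0,\qquad|nK_n(f)-k_n|\ge cmD_n\ \text{ on }\mathcal E_m .
\end{equation}
After passing to a subsequence, we are in one of two cases.

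\smallskip
\noindent\textbf{Case I. $\mu/\tau$ is bounded.} Then $D_n$ is of order $n\tau^r$. On $\mathcal E_m$ we have $\delta=O(\tau)$ for fixed $m$, so \eqref{exp1}, \eqref{shapeH} and \eqref{onE} give
$$K_n(f)-c_0=(-1)^rc_r\tau^r\big\{(p_1/\tau)^r+O((m+1)^{r-1})+o(1)\big\},$$
with an implied constant independent of $m$. Since $m-C\le p_1/\tau\le2m+C$, \eqref{dev} holds with $k_n=nc_0$.

\smallskip
\noindent\textbf{Case II. $\mu/\tau\to\infty$.} On $\mathcal E_m$ we have $p_1\sim-\mu$, $\delta\sim\mu$ and $p_2\delta^{r-2}=o(\tau\mu^{r-1})$. Also $F'(s)\sim-rc_r(-s)^{r-1}$ as $s\to0$. By \eqref{exp2} and the mean value theorem,
$$K_n(f)-F(-\mu)=-rc_r\mu^{r-1}(p_1+\mu)+o(\tau\mu^{r-1}).$$
By \eqref{onE}, \eqref{dev} holds with $k_n=nF(-\mu)$.

\smallskip
Recall that $\Tr\phi(RC_n)=nK_n(f)+\sqrt n\,w_\phi$ and that $w_\phi$ is tight. By \eqref{Dlarge}, \eqref{probE} and the first part of \eqref{dev}, there is $C'$ with
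$$\liminf\Pp\big(|\Tr\phi(RC_n)-k_n|\le C'D_n\big)>0 .$$
Since the normal law is continuous, this forces $s_n=O(D_n)$. Tightness then gives $b_n-k_n=O(D_n)$. Consequently
$$\frac{|nK_n(f)-k_n|}{D_n}\le C\Big(1+|w_\phi|+\frac{|\Tr\phi(RC_n)-b_n|}{s_n}\Big).$$
Both $w_\phi$ and $(\Tr\phi(RC_n)-b_n)/s_n$ have Gaussian limits. So the second part of \eqref{dev} gives $\limsup\Pp(\mathcal E_m)\le Ce^{-cm^2}$ for all $m\ge m_0$. This contradicts \eqref{probE} for large $m$.
\end{proof}

\section{Proof of Theorem \ref{thm3}}\label{sec3}

Under the assumptions of Theorem \ref{thm3}, $d_n$ is regularly varying of index $1/\alpha$, so $d_n^2/n\to0$ and $d_n^2/\sqrt n\to\infty$. Put $R_m=(n/d_n^2)^mp_m$, that is,
$$R_1=d_n^{-2}\sum_{j\le n}(x_j^2-1),\qquad R_m=d_n^{-2m}\sum_{j\le n}x_j^{2m}\quad(m\ge2).$$

\begin{lemma}\label{lem:joint}
Under the assumptions of Theorem \ref{thm3}, for every $k\ge1$,
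$$(w_\phi,R_1,\ldots,R_k)\dto(\mathcal N,P_1,\ldots,P_k),$$
where $\mathcal N$ is $N(0,\sigma_\phi^2)$ and independent of $(P_1,\ldots,P_k)$.
\end{lemma}

\begin{proof}
The convergence of $(R_1,\ldots,R_k)$ follows from the standard point process argument \cite[Chapters 6 and 7]{Re}, which we recall. For $\varepsilon>0$, the points $x_j^2/d_n^2$ exceeding $\varepsilon$ converge in law to the points $\Gamma_i^{-2/\alpha}$ exceeding $\varepsilon$. By Karamata's theorem,
$$\frac n{d_n^2}\E[x_1^2\one_{\{x_1^2>\varepsilon d_n^2\}}]\to\int_0^{\varepsilon^{-\alpha/2}}s^{-2/\alpha}ds,\qquad
\frac n{d_n^4}\E[x_1^4\one_{\{x_1^2\le\varepsilon d_n^2\}}]\to\frac{\alpha\,\varepsilon^{2-\alpha/2}}{4-\alpha}.$$
The first limit gives the centring in $P_1$. The second bounds the variance of the contribution of the remaining points to $R_1$, and the mean of their contribution to $R_m$ for $m\ge2$. Letting $\varepsilon\to0$ gives the convergence.

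For the independence, by \eqref{approx} it suffices to show that, for fixed $\Lambda$, the vector $(R_1,\ldots,R_k)$ differs by $o_P(1)$ from a vector independent of $y^\Lambda$. Let $\varpi=\Pp(|x_1|>\Lambda)>0$, and let $z_1,z_2,\ldots$ be the successive terms of $\{x_j\}$ of modulus greater than $\Lambda$. They are i.i.d.\ and independent of their positions and of the other terms, hence of $y^\Lambda$. The number $N$ of them among $x_1,\ldots,x_n$ satisfies $\E|N-n\varpi|=O(\sqrt n)$. So the sum of $z_i^2$ over $i$ between $N$ and $n\varpi$ is $O_P(\sqrt n)$, and the corresponding sum of $z_i^{2m}$ is $O_P(n^{m/2})$. The bounded variables $x_j\one_{\{|x_j|\le\Lambda\}}$ contribute $O_P(\sqrt n)$ to the centred sum of squares and $O(n)$ to each higher power sum. Therefore
\begin{align*}
\sum_{j\le n}(x_j^2-1)&=\sum_{i\le n\varpi}(z_i^2-\E z_i^2)+O_P(\sqrt n),\\
\sum_{j\le n}x_j^{2m}&=\sum_{i\le n\varpi}z_i^{2m}+O_P(n^{m/2})\qquad(m\ge2).
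\end{align*}
As $\sqrt n=o(d_n^2)$, the error terms are negligible after scaling.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
By Lemma \ref{lem:joint}, $\delta=O_P(d_n^2/n)$. From \eqref{exp1} and the homogeneity in \eqref{shapeH},
$$\Tr\phi(RC_n)-nc_0=\sqrt n\,w_\phi+n^{1-r}d_n^{2r}\big\{(-1)^rc_rH_r(R_1,\ldots,R_r)+o_P(1)\big\}.$$
If $\alpha<\alpha_r$, then $n^{1-r}d_n^{2r}/\sqrt n\to\infty$. In case (ii), $d_n\sim(\eta n)^{1/\alpha_r}$, so this ratio tends to $\eta^{r-1/2}$. Both limits now follow from Lemma \ref{lem:joint}.

Finally, with probability $1/(e\,m!)$ the Poisson process has exactly $m$ points in $[1,2]$. Independently, with probability at least $\frac12$, the rest of each of $P_1,\ldots,P_r$ is bounded by a constant that does not depend on $m$. On the intersection of these events, for large $m$, we have $P_1\ge cm$ and $|P_k|\le Cm$ for all $k\le r$. By \eqref{shapeH}, $H_r(P_1,\ldots,P_r)\ge cm^r$ there. Thus
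$$\Pp(|\mathcal Z|\ge cm^r)\ge\frac1{2e\,m!}$$
for all large $m$. A bound of the same form holds for $\mathcal N+\eta^{r-1/2}\mathcal Z$, by independence. No Gaussian or constant variable satisfies such a bound.
\end{proof}

\end{document}
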